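\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Top}{top}

\title{A Short Proof of Deterministic Sparse Fourier Recovery\\
with an $\ell_\infty$ Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Nakos (ICALP 2020) showed that the Fourier transform of
$x\in\CC^n$ can be recovered with the $\ell_\infty/\ell_1$ guarantee from a
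small, deterministically constructed set of entries of $x$. We give short,
self-contained proofs of both of their recovery theorems.
\begin{enumerate}
\item With $O(k^2\log n)$ samples, recovery takes time $O(n\log^2 n)$. The
original bound was $O(nk\log^2 n)$.
\item With $O(k^2\log^2 n)$ samples, recovery takes time $O(k^2\log^3 n)$.
\end{enumerate}
The filter is the Fej\'er kernel, the samples are chosen greedily, and the
decoder is iterated hard thresholding. As in the original, $n$ is a power of
two and the signal-to-noise ratio is polynomially bounded. The decoder does
not need to know the noise level.
\end{abstract}

\section{Introduction}

Compressed sensing recovers a nearly sparse vector from a few linear
measurements. In the Sparse Fourier Transform problem the vector is the
spectrum $\wh x$ of a signal $x\in\CC^n$, and each measurement must be an
entry of $x$. Error is measured against the tail $\wh x_{-k}$, obtained by
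zeroing the $k$ largest coordinates of $\wh x$. If randomness is allowed,
$k\log^{O(1)}n$ samples suffice~\cite{CT06}, and so does
$k\log^{O(1)}n$ time~\cite{GMS05,HIKP12,Kap17}.

Less is known about deterministic schemes. Iwen~\cite{Iwe10} obtained
$O(k^2\log^4n)$ samples and time for functions that can be evaluated anywhere
on the circle. Merhi et al.~\cite{MZIC18} treated discrete signals with
$O(k^2\log^{5.5}n/\log k)$ samples and time, under the $\ell_2/\ell_1$
guarantee. Li and Nakos~\cite{LN20} lowered the logarithmic factors and
achieved the following stronger guarantee, for which quadratic dependence on
$k$ is necessary~\cite{Gan08}.

\begin{definition}[$\ell_\infty/\ell_1$ guarantee]
An output $\wh x'$ meets the guarantee with parameter $k$ if
\begin{equation}\label{eq:goal}
\|\wh x-\wh x'\|_\infty\le \|\wh x_{-k}\|_1/k .
\end{equation}
\end{definition}

Their proof imports a flat filter and a hashing routine from~\cite{Kap17}. It
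determines the distribution of a hashing offset in three cases, derandomizes
a Chernoff bound, and follows a median-based decoder through a three-part
invariant. We know of no other proof of their sublinear-time theorem.

\begin{question}
How much of this machinery does deterministic $\ell_\infty/\ell_1$ recovery
need?
\end{question}

\paragraph{Our Contribution.}
We prove both recovery theorems from first principles, using only the FFT
and Poisson summation as black boxes. Numbered items of~\cite{LN20} refer to
its arXiv version.
\begin{itemize}
\item A hashing is a single multiplier, and the condition on the multipliers
involves only differences of frequencies. The offset analysis and the
derandomization (Lemmas 5.6--5.10 of~\cite{LN20}) become one greedy argument,
Lemma~\ref{lem:greedy}.
\item The decoder averages and keeps the $k$ largest estimates. It may keep
wrong frequencies, so no invariant on its support is needed. One inequality,
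Lemma~\ref{lem:top}, replaces the threshold analysis and the loop invariant
(Lemmas 5.2 and 5.3 of~\cite{LN20}).
\item The filter is an explicit classical one, and a frequency is read off
by one comparison per bit, without tracking arcs.
\end{itemize}
One step has no counterpart in~\cite{LN20}: a schedule for the search effort,
which is needed only for the last logarithm in the running time
(Remark~\ref{rem:log}). We do not treat the separate results of~\cite{LN20}
on incoherent matrices.

\paragraph{Previous Work Used in the Proof.}
The shape of the sample set, and the plan of bounding pairwise leakage by
conditional expectations~\cite{Rag88}, come from~\cite{LN20}. Hashing by odd
multipliers with box filters or their powers is
standard~\cite{GMS05,IK14}. Linear estimates from incoherent measurements
appear in~\cite{NNW14}, and iterating such estimates with full-length FFTs
in~\cite{NSW19}. Iterated hard thresholding is analysed in~\cite{BD09}, and in
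the $\ell_1$ norm in~\cite{BIR08}. Voting among decoded buckets follows
\cite{Iwe10,BIS12}. Lemma~\ref{lem:norm} is a version for leaky buckets of the
$\ell_1$ restricted isometry property~\cite{BGIKS08,BIS12}, and selecting the
iterate with the smallest residual sketch is done in~\cite{CI17}. The closest
precedent for the schedule is the randomized $\ell_2/\ell_2$ algorithm of
Cheraghchi and Lyu~\cite[Sections 6 and 9]{CL26}. They set the search effort
from an estimate of the residual norm, charge it geometrically to frequencies
not yet found, and show that a good iterate appears before the budget runs
out. Our schedule is a deterministic $\ell_1$ form of that accounting.

\section{Technical Results}

\subsection{Preliminaries}

Let $n=2^\ell\ge2$ and $1\le k\le n$. Logarithms are to base $2$. We identify
$[n]=\{0,\dots,n-1\}$ with $\ZZ_n$, put
$e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$, and write $|\theta|_\circ$ for the
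distance from $\theta$ to $\ZZ$. The vector $v_A$ agrees with $v$ on $A$ and
is zero elsewhere. The vector $\Top_k(v)$ retains $k$ coordinates of $v$ of
largest magnitude, with ties broken arbitrarily.

The transform is $\wh x_f=n^{-1/2}\sum_i x_i e(fi/n)$. Throughout, $y=\wh x$,
the set $H$ indexes the $k$ largest coordinates of $y$, and
$\tau=\|y_{[n]\setminus H}\|_1=\|\wh x_{-k}\|_1$. For $w\in\CC^n$ put
\[
\check w(i)=\sum_{f\in[n]}w_f\,e(fi/n).
\]
Thus $\check y(i)=\sqrt n\,x_{-i}$ costs one sample. Arithmetic, comparisons,
rounding and elementary functions have unit cost. Tables that depend only on
$n$ and $k$ are built and stored with the sample set.

\subsection{Our results}

Fix any constant $c>0$. The constants in the running times may depend on $c$.

\begin{theorem}[Near-linear time, Section~\ref{sec:linear}]\label{thm:linear}
A set $S\subseteq[n]$ of size $O(k^2\log n)$ with the following property can
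be constructed deterministically in $\poly(n)$ time. For every $x\in\CC^n$
with $\|\wh x\|_\infty\le n^c\|\wh x_{-k}\|_1/k$, a deterministic algorithm
reading only $x_S$ finds an $O(k)$-sparse $\wh x'$
satisfying~\eqref{eq:goal} in time $O(n\log^2n)$.
\end{theorem}

\begin{theorem}[Sublinear time, Section~\ref{sec:sub}]\label{thm:sub}
The same statement holds with $|S|=O(k^2\log^2n)$ and recovery time
$O(k^2\log^3n)$.
\end{theorem}

These are Theorems 2.7 and 2.8 of~\cite{LN20}, with the first running time
smaller by a factor of $k$.

\begin{remark}
The hypothesis on $x$ is used only through its consequence
\[
\|y\|_1\le k\|y\|_\infty+\tau\le R\tau,\qquad R:=n^c+1 .
\]
The algorithms of~\cite{LN20} are also given $\tau$ up to a constant factor.
Ours are not.
\end{remark}

\section{Overview}

\paragraph{Linear-time algorithm.}
We sample $O(k\log n)$ arithmetic progressions of length $O(k)$. Their steps
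are chosen so that the leakage between any two frequencies, summed over all
progressions, is $O(\log n)$. Given an approximation $z$ with
$W=\|y-z\|_1$, an average over the progressions then estimates each $y_f$ to
within a small multiple of $W/k$. Keeping the $k$ largest estimates gives
$\ell_1$ error at most $\tau+W/2$, and we repeat.

\paragraph{Sublinear-time algorithm.}
Here we estimate only $O(k)$ candidates per round. Each progression hashes
the spectrum into buckets, and $\log n$ shifted copies of it reveal the bits
of a frequency that dominates its bucket. By the same leakage bound, a vote
among $O(s\log n)$ progressions finds all residual coordinates larger than
$W/s$. We choose $s$ in each round so that its sum over all rounds is $O(k)$.

\section{Technical Toolkit}

\subsection{Hash and Filter Functions}

Let $B$ be the least power of two with $B\ge10^5k$, and let $d=B\ell$. We make
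no attempt to optimize constants. We use $d$ multipliers
$\sigma_1,\dots,\sigma_d\in[n]$. The \emph{bucket} $h_r(f)$ of a frequency $f$
in repetition $r$ is a $b\in[B]$ minimizing $|\sigma_rf/n-b/B|_\circ$. This
minimum is at most $1/(2B)$.

The filter is the Fej\'er kernel, normalized so that $G(0)=1$:
\[
G(\theta)=\Big(\frac{\sin\pi B\theta}{B\sin\pi\theta}\Big)^2
=\sum_{|j|<B}a_j\,e(j\theta),\qquad a_j=\frac{B-|j|}{B^2}.
\]
We have $\sum_j a_j=1$, so $0\le G\le1$. Also
$\sum_{b\in[B]}G(\theta-b/B)=Ba_0=1$. Define the envelope
$K(\theta)=\min\{1,(B|\theta|_\circ)^{-2}\}$. Then for all $\theta$,
\begin{equation}\label{eq:filter}
G(\delta)\ge 2/5\quad\text{and}\quad G(\theta+\delta)\le K(\theta)
\qquad\text{whenever }|\delta|_\circ\le 1/(2B).
\end{equation}
Both follow from $2|\theta|_\circ\le|\sin\pi\theta|\le\pi|\theta|_\circ$.
This gives $G(\delta)\ge4/\pi^2$ and
$G(\theta+\delta)\le(2B|\theta+\delta|_\circ)^{-2}$, and we have
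$|\theta+\delta|_\circ\ge|\theta|_\circ/2$ unless $K(\theta)=1$.

\subsection{Hard Thresholding}

\begin{lemma}\label{lem:top}
If $v$ is supported on $P$ and $|v_f-y_f|\le\delta$ for all $f\in P$, then
\[
\|y-\Top_k(v)\|_1\le\tau+\|y_{H\setminus P}\|_1+3k\delta .
\]
\end{lemma}
\begin{proof}
Write $\Top_k(v)=v_Z$ with $Z\subseteq P$ and $|Z|\le k$. Then
\[
\|y_Z\|_1\ge\|v_Z\|_1-k\delta\ge\|v_{H\cap P}\|_1-k\delta
\ge\|y_{H\cap P}\|_1-2k\delta .
\]
Substitute this into $\|y-v_Z\|_1\le\|y\|_1-\|y_Z\|_1+k\delta$.
\end{proof}

\subsection{Evaluating a Sparse Spectrum}

To subtract its current approximation, the sublinear-time algorithm uses the
nonequispaced FFT of Dutt and Rokhlin~\cite{DR93}, as do
\cite{IKP14,Kap17,LN20}. Appendix~\ref{app:nufft} includes the standard proof.

\begin{lemma}\label{lem:nufft}
Given $\alpha_1,\dots,\alpha_k\in\CC$, reals $\theta_1,\dots,\theta_k$ and
$0<\eta\le1/2$, the sums $\sum_i\alpha_ie(j\theta_i)$ for all $|j|<B$ can be
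computed, each to within $\eta\sum_i|\alpha_i|$, in total time
$O(k\log(1/\eta)+B\log B)$.
\end{lemma}

\section{Linear-Time Algorithm}\label{sec:linear}

Both algorithms need just one property of the multipliers:
\begin{equation}\label{eq:leak}
\sum_{r=1}^dK(\sigma_rf/n)\le13\ell\qquad\text{for every nonzero }f\in[n].
\end{equation}

\subsection{Recovery from Inequality~\eqref{eq:leak}}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Take the multipliers from Lemma~\ref{lem:greedy} below. The set
$S=\{\sigma_rj:1\le r\le d,\ |j|<B\}$ is symmetric and has size
$O(k^2\ell)$. For $i\in S$ store the weight
$\rho_i=\frac1d\sum_{(r,j):\,\sigma_rj\equiv i}a_j$.

Given $z\in\CC^n$, let $w=y-z$ and $W=\|w\|_1$. Two FFTs of length $n$
compute from $x_S$ all the values
\[
v_f:=z_f+\sum_{i\in S}\rho_i\,\check w(i)\,e(-fi/n)
=y_f+\sum_{g\ne f}w_g\cdot\frac1d\sum_{r=1}^dG\big(\sigma_r(g-f)/n\big).
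\]
Since $0\le G\le K$, \eqref{eq:leak} gives $\|v-y\|_\infty\le13W/B$.
Lemma~\ref{lem:top} with $P=[n]$ then gives
$\|y-\Top_k(v)\|_1\le\tau+W/2$.

Start from $z=0$ and repeat $z\gets\Top_k(v)$ for $\lceil\log R\rceil$ rounds.
Then $W\le3\tau$, so the next $v$ has
$\|v-y\|_\infty\le\delta:=\tau/(4k)$. Output $\Top_{3k}(v)$. A retained
coordinate has error at most $\delta$. If $f$ is discarded, consider $f$ and
the $3k$ retained indices. More than $2k$ of them lie outside $H$, so one of
them, $g$, has $|y_g|\le\tau/(2k)$. Hence
$|y_f|\le|v_g|+\delta\le|y_g|+2\delta\le\tau/k$. The time is that of
$O(\ell)$ FFTs and sorts, namely $O(n\ell^2)$.
\end{proof}

\subsection{Choosing the multipliers}

\begin{lemma}\label{lem:greedy}
Multipliers satisfying~\eqref{eq:leak} can be found deterministically in
$\poly(n)$ time.
\end{lemma}
\begin{proof}
Let $f\ne0$ have additive order $N$, a power of two. For a uniformly random
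odd $\sigma\in[n]$, the point $\sigma f/n \bmod 1$ is uniform on the $N/2$ odd
multiples of $1/N$. By symmetry and monotonicity of $K$,
\[
\mathbb E_\sigma K(\sigma f/n)
\le\frac4N\sum_{j\ge1}\min\{1,(Bj/N)^{-2}\}
\le4\int_0^\infty\min\{1,(B\theta)^{-2}\}\,d\theta=\frac8B .
\]
For $r=1,\dots,d$, try all odd $\sigma_r$ and take one minimizing
\[
\Phi_r=\sum_{f\ne0}\ \prod_{i=1}^r\big(1+K(\sigma_if/n)\big).
\]
The minimum is at most the mean, so $\Phi_r\le(1+8/B)\Phi_{r-1}$, where
$\Phi_0=n-1$. Thus $\Phi_d\le n\exp(8\ell)\le2^{13\ell}$. Since $2^u\le1+u$
on $[0,1]$, every $f\ne0$ has $2^{\sum_rK(\sigma_rf/n)}\le\Phi_d$, which
gives~\eqref{eq:leak}.
\end{proof}

\section{Sublinear-Time Algorithm}\label{sec:sub}

Keep the same multipliers. Let $Q=\{0,1,2,4,\dots,n/2\}$ and
\[
S=\{-(q+\sigma_rj):q\in Q,\ 1\le r\le d,\ |j|<B\},\qquad |S|=O(k^2\ell^2).
\]

\begin{lemma}[One frequency]\label{lem:decode}
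There is a procedure \textsc{Decode} that maps any $(u_q)_{q\in Q}$ to an
element of $[n]$ in time $O(\ell)$. It returns $f$ whenever some
$\alpha\in\CC$ satisfies $|u_q-\alpha e(qf/n)|<|\alpha|/2$ for all $q\in Q$.
\end{lemma}
\begin{proof}
For $i=1,\dots,\ell$, the value of $f\bmod2^{i-1}$ leaves two candidates $g$
for $f\bmod2^i$. The right one has $e(g/2^i)=e(f/2^i)$ and the wrong one has
$e(g/2^i)=-e(f/2^i)$. So $|u_{n/2^i}-e(g/2^i)u_0|$ is less than $|\alpha|$
for the right one and greater than $|\alpha|$ for the wrong one. Choose a
candidate minimizing this quantity.
\end{proof}

\subsection{One round}

Fix a $k$-sparse $z$, and let $w=y-z$ and $W=\|w\|_1$. The bucket values of
the residual are
\begin{equation}\label{eq:bucket}
U_{r,q}(b):=\sum_{|j|<B}a_j\,e(-jb/B)\,\check w(q+\sigma_rj)
=\sum_{g\in[n]}w_g\,e(qg/n)\,G\Big(\frac{\sigma_rg}{n}-\frac bB\Big).
\end{equation}
For given $r$ and $q$ we compute approximations $u_{r,q}(b)$, for all
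$b\in[B]$, in time $O(k\ell)$. We read $\check y(q+\sigma_rj)$ from the
samples, evaluate $\check z(q+\sigma_rj)$ by Lemma~\ref{lem:nufft} with
$\eta=1/((R+1)d)$, and apply an FFT of length $B$. As $z$ is $k$-sparse,
$W\ge\tau$, so $\|z\|_1\le\|y\|_1+W\le(R+1)W$. Since $\sum_ja_j=1$, it follows
that $|u_{r,q}(b)-U_{r,q}(b)|\le W/d$.

Put
\[
\gamma_r(f)=G\Big(\frac{\sigma_rf}{n}-\frac{h_r(f)}B\Big)\ge\frac25,
\qquad
E_r(f)=\frac Wd+\sum_{g\ne f}|w_g|\,K\big(\sigma_r(g-f)/n\big).
\]
Separate the term $g=f$ in~\eqref{eq:bucket} and apply \eqref{eq:filter}
and~\eqref{eq:leak}. For all $f$, $r$ and $q$ we get
\begin{equation}\label{eq:key}
\big|u_{r,q}(h_r(f))-\gamma_r(f)\,w_f\,e(qf/n)\big|\le E_r(f),
\qquad \sum_{r=1}^dE_r(f)\le14\ell W .
\end{equation}
Say that $r$ \emph{isolates} $f$ if $E_r(f)<|w_f|/5$. In that case
Lemma~\ref{lem:decode}, with $\alpha=\gamma_r(f)w_f$, shows that bucket
$h_r(f)$ of repetition $r$ decodes to $f$.

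\begin{lemma}[Location and estimation]\label{lem:refine}
For real $0<s\le600k$, a procedure $\textsc{Refine}(z,s)$ finds, in time
$O(k^2\ell^2+sk\ell^3)$, a set $P$ of size $O(k)$ and a vector $v$ supported
on $P$ such that
\[
|v_f-y_f|\le35W/B\quad(f\in P),\qquad |y_f|\le W/s\quad(f\notin P).
\]
\end{lemma}
\begin{proof}
Let $m=\lceil140\ell s\rceil\le d$. Run \textsc{Decode} on
$(u_{r,q}(b))_{q\in Q}$ for every $r\le m$ and $b\in[B]$. Let $P$ consist of
$\supp z$ and the frequencies returned at least $m/2$ times, so that
$|P|\le k+2B$. If $|w_f|>W/s$, then by~\eqref{eq:key} at most
$70\ell s\le m/2$ repetitions fail to isolate $f$, and so $f\in P$. Hence
$|y_f|=|w_f|\le W/s$ for $f\notin P$.

For $f\in P$ use all $d$ repetitions and set
\[
v_f=z_f+\frac{\sum_{r=1}^du_{r,0}(h_r(f))}{\sum_{r=1}^d\gamma_r(f)} .
\]
By~\eqref{eq:key}, $|v_f-y_f|\le14\ell W/(2d/5)=35W/B$.

We compute $d+m\ell$ vectors $u_{r,q}$ at cost $O(k\ell)$ each. This dominates
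the $O(mB\ell)$ time for decoding and sorting the votes, and the $O(d|P|)$
time for the estimates.
\end{proof}

\begin{remark}\label{rem:log}
This already proves Theorem~\ref{thm:sub} with time $O(k^2\log^4n)$. With
$s=600k$, Lemma~\ref{lem:top} gives $\|y-\Top_k(v)\|_1\le\tau+W/2$. So
$\lceil\log R\rceil$ rounds reach $W\le3\tau$, and the next $v$
satisfies~\eqref{eq:goal}.

The same extra logarithm arises in~\cite{LN20}. The proof of their
Theorem~2.8 counts one call to \textsc{HashToBins} per repetition and round,
whereas their Algorithm~3 makes $|Q|$ calls. Charging each call the cost
stated in their Lemma~4.9 gives $O(k^2\log^4n)$. The next subsection removes
this factor.
\end{remark}

\subsection{Scheduling the rounds}

To choose $s$ we need an estimate of $W$. We use
\[
M(z)=\frac{20}d\sum_{r=1}^d\sum_{b\in[B]}|u_{r,0}(b)|,
\]
which takes time $O(k^2\ell^2)$ to compute.

\begin{lemma}[Residual norm]\label{lem:norm}
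We have $M(z)\le40W$ and $W\le\max\{M(z),4\tau\}$.
\end{lemma}
\begin{proof}
Since $\sum_bG(\theta-b/B)=1$, each $r$ has
$\sum_b|u_{r,0}(b)|\le W+BW/d\le2W$. This is the first bound.

Let $J=H\cup\supp z$, so $|J|\le2k$ and $\|w_J\|_1\ge W-\tau$. If $r$
isolates $f$, then $|u_{r,0}(h_r(f))|\ge|w_f|/5$ by~\eqref{eq:key}. Two
frequencies isolated by $r$ have different buckets, because a bucket decodes
to only one frequency. Therefore
\[
\sum_b|u_{r,0}(b)|\ge\sum_{f\in J}\big(|w_f|/5-E_r(f)\big),
\]
as the terms of non-isolated frequencies are at most zero. Summing over $r$
gives $M(z)\ge4(W-\tau)-560kW/B\ge2W-4\tau$, which is at least $W$ when
$W\ge4\tau$.
\end{proof}

\begin{algorithm}[ht]
\caption{Sublinear-time recovery}\label{alg:main}
\begin{algorithmic}
\State $z^{(0)}\gets0$, \quad $T\gets\lceil\log(600kR)\rceil$
\For{$t=0,1,2,\dots$}
  \State $M_t\gets M(z^{(t)})$; leave the loop if $M_t=0$ or $t=T$
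  \State $s_t\gets2^tM_t/M_0$; leave the loop if $s_0+\dots+s_t>600k$
  \State $z^{(t+1)}\gets\Top_k(v)$, where $v$ is the vector from
         $\textsc{Refine}(z^{(t)},s_t)$
\EndFor
\State $z^*\gets$ an iterate $z^{(t)}$ with the smallest $M_t$
\State \Return the vector from $\textsc{Refine}(z^*,600k)$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Algorithm~\ref{alg:main} reads only $x_S$. It has $O(\ell)$ rounds, and the
parameters $s$ of its calls to \textsc{Refine} sum to at most $1200k$. By
Lemma~\ref{lem:refine} it runs in time $O(k^2\ell^3)$ and its output is
$O(k)$-sparse.

Let the loop end at $t=p$, and put $W_t=\|y-z^{(t)}\|_1$. We claim that
$W_t\le4\tau$ for some $t\le p$. Suppose not. Then $0<W_t\le M_t\le40W_t$ for
all $t\le p$, by Lemma~\ref{lem:norm}. Put $\nu_t=2^{-t}M_0$, so that
$s_t=M_t/\nu_t$. In round $t<p$, every $f\notin P$ has
$|y_f|\le W_t/s_t\le\nu_t$. Since $\tau+105kW_t/B\le W_t/3$,
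Lemma~\ref{lem:top} gives, after division by $\nu_{t+1}=\nu_t/2$,
\[
\frac{W_{t+1}}{\nu_{t+1}}\le\frac23\cdot\frac{W_t}{\nu_t}
+2\sum_{f\in H:\ |y_f|\le\nu_t}\frac{|y_f|}{\nu_t}.
\]
For fixed $f$, the ratios $|y_f|/\nu_t$ that occur here double with $t$ and
are at most $1$, so they sum to at most $2$. Also $W_0/\nu_0\le1$. Hence
$\Sigma=\sum_{t\le p}W_t/\nu_t$ satisfies $\Sigma\le1+\frac23\Sigma+4k$, and
so $\Sigma\le15k$.

Now no exit condition can hold at $t=p$. We have $M_p>0$ and
$\sum_{t\le p}M_t/\nu_t\le40\Sigma\le600k$. And $p=T$ would give
$W_T\le15k\nu_T\le600k\,2^{-T}\|y\|_1\le\tau$. This contradiction proves the
claim.

By the claim and Lemma~\ref{lem:norm}, $M(z^*)\le160\tau$, and therefore
$\|y-z^*\|_1\le160\tau$. By Lemma~\ref{lem:refine}, every coordinate of the
output has error at most $160\tau\cdot\max\{35/B,\,1/(600k)\}\le\tau/k$.
\end{proof}

\section{Open Problems and Future Directions}

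The two sample bounds differ only by the shifts in $Q$. It would be
interesting to reach sublinear time with $O(k^2\log n)$ samples. It would also
be useful to construct multipliers satisfying~\eqref{eq:leak} in time
$\poly(k,\log n)$, since both proofs use no other property of them.

\appendix

\section{The Nonequispaced FFT}\label{app:nufft}

\begin{proof}[Proof of Lemma~\ref{lem:nufft}]
For $L\ge1$, the Gaussian
$\phi(u)=\frac14\sqrt{\pi/L}\,\exp(-\pi^2u^2/(16L))$ satisfies
$\int\phi(u)e(u\xi)\,du=\exp(-16L\xi^2)$. Poisson summation gives
\[
\sum_{p\in\ZZ}\phi(p-4B\theta)\,e\Big(\frac{jp}{4B}\Big)
=\sum_{a\in\ZZ}\exp\big(-L(j/B+4a)^2\big)\,e\big((j+4Ba)\theta\big).
\]
Let $|j|<B$. On the right, $|j/B+4a|\ge3|a|$, so the terms with $a\ne0$ total
$O(\exp(-9L))$. On the left, the terms with $|p-4B\theta|>4L$ total
$O(\exp(-\pi^2L))$. Multiplying by $\exp(Lj^2/B^2)\le\exp(L)$ yields
\[
e(j\theta)=\exp(Lj^2/B^2)\sum_{|p-4B\theta|\le4L}\phi(p-4B\theta)\,
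e\Big(\frac{jp}{4B}\Big)+O(\exp(-8L)),
\]
with an absolute implied constant. Choose $L=O(\log(1/\eta))$ so that the
error is at most $\eta$.

Start with a zero array of length $4B$. For each $i$ and each integer $p$ with
$|p-4B\theta_i|\le4L$, add $\alpha_i\phi(p-4B\theta_i)$ to entry
$p\bmod 4B$. Apply one FFT and multiply output $j$ by $\exp(Lj^2/B^2)$. This
gives the required sums in time $O(kL+B\log B)$.
\end{proof}

\end{document}
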